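\documentclass[10pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem*{quoted}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\ldf}{\underline{F}}
\newcommand{\udf}{\overline{F}}
\newcommand{\lE}{\underline{\mathbb{E}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\stab}{\operatorname{stab}}

\begin{document}
\title[Strongly independent p-boxes]{Expectations with strongly independent p-boxes: the cost of the multivariate case}
\author{Claude}
\date{Autonomous unpublished manuscript}

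\begin{abstract}
The lower expectation of a function over one p-box is approximated by a small linear program. We study a fixed number $d\ge2$ of strongly independent p-boxes on $[0,1]$, and functions in the unit H\"older ball of smoothness $s$. We construct a linear program of size $\exp(O(\eps^{-2/(2s+1)}))$ that gives all their lower expectations within $\eps$. Suppose that $s\ge1/2$ and that two of the p-boxes are properly imprecise (distinct, continuous, piecewise $C^1$ bounds suffice). We prove that every linear or semidefinite program with this accuracy, in which the function enters affinely and only through the objective, has size $\exp(\Omega(\eps^{-2/(2s+1)}))$. For Lipschitz functions the optimal size is thus $\exp(\Theta(\eps^{-2/3}))$. If $s<1/2$ and, in addition, each p-box contains a finitely supported distribution, the optimal size is $\exp(\Theta(\eps^{-1}\log(1/\eps)))$. When the p-boxes are computable in polynomial time, the same orders are optimal for the running time of arbitrary algorithms, under the randomized Gap Exponential Time Hypothesis.
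\end{abstract}
\maketitle

\section{Introduction}

In risk analysis, an input of a model is often known only through a p-box, that is, through a lower and an upper cumulative distribution~\cite{Ferson}. The expected value of an output $h$ is then only known to lie in an interval, and decisions are based on the endpoints of this interval. Most models have several inputs, which are frequently believed to be stochastically independent. Each input then has some distribution inside its p-box, and the joint distribution is their product. This is called strong independence~\cite{Couso}.

Utkin and Destercke~\cite{UD} studied the computation of the endpoints for one input and a non-monotone $h$. They described the extremizing distributions, both by linear programming and by random sets. They left the multivariate case for later work, and they asked how the problem is best discretized when no closed form is available. The usual way of handling several inputs is to take the product of the random sets. This is tractable, but it corresponds to another notion of independence, and in general it only gives outer bounds on the quantities sought~\cite{Couso,Fetz}.

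Inference under strong independence is hard for general credal networks~\cite{CamposCozman,Maua}. Such results do not give the cost of reaching an accuracy $\eps$ with two fixed continuous p-boxes and a smooth function. For a Lipschitz $h$, known tools give two upper bounds on this cost. A p-box on $k$ points has $2^{O(k)}$ extreme points~\cite{Montes}, so discretizing and enumerating costs $\exp(O(1/\eps))$. Sampling methods and linear hierarchies for games with independent questions~\cite{AIM,BH} cost $\exp(\eps^{-2}\log^{O(1)}(1/\eps))$; see~\cite{Zeiss} for hierarchies over general convex bodies. The dependence on $\eps^{-2}$ was recently shown to be essentially optimal for such games under the Exponential Time Hypothesis, when $\eps$ decreases slowly with the size of the game~\cite{Golowich}.

We determine the cost of the p-box problem up to a constant factor in the exponent. Suppose that the number of inputs is fixed, that their ranges are bounded, and that two of the p-boxes satisfy a mild non-degeneracy condition. For functions of smoothness $s\ge1/2$, the smallest linear program that computes lower expectations within $\eps$, in the sense of Definition~\ref{def:form}, has size
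\[
\exp\bigl(\Theta(\eps^{-2/(2s+1)})\bigr).
\]
Semidefinite programs do no better. Under the randomized Gap Exponential Time Hypothesis, and for efficiently computable p-boxes, neither does any other algorithm. The lower bounds hold for every fixed non-degenerate pair of p-boxes, including two copies of the exponential p-box used throughout~\cite{UD}. For p-boxes that contain a finitely supported distribution we also treat $s<1/2$, where the order changes.

The upper bound comes from a new linear program, whose unknown is the joint law of the inputs and of samples drawn at all scales. It combines the conditioning idea of the hierarchies above with multilevel Monte Carlo integration~\cite{Heinrich}. With size $e^{O(n)}$ it reaches the error $n^{-s-1/2}$, which is Bakhvalov's rate for randomized integration in \emph{one} variable~\cite{Bakhvalov}, whatever the number of inputs. Rates of this type also occur for integral operators with H\"older kernels~\cite{CHK}.

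The lower bound starts from the observation in~\cite{UD} that extremizing distributions concentrate their mass on local minima of $h$. We use this to store a long binary string in a p-box. We then encode stable set problems with no loss of order, by means of almost Euclidean projections of cubes~\cite{FLM}. Euclidean embeddings were used earlier to prove hardness of matrix norms~\cite{BGGLT}. The bound on program size finally rests on a recent theorem of Pelleriti and Pokutta~\cite{PP}, which builds on work of Kothari and Lin~\cite{KL}.

Section~\ref{sec:problem} states the problem from the linear programming and random set points of view, and gives the main results. Section~\ref{sec:wide} treats a simple case by random sets. Section~\ref{sec:upper} constructs the linear program, for unconditional and conditional expectations. Section~\ref{sec:lower} proves the lower bounds.

\section{General problem statement}\label{sec:problem}

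Fix $d\ge2$ and $s>0$. For $i=1,\dots,d$, let $\ldf_i\le\udf_i$ be cumulative distributions of probabilities on $[0,1]$, and let $\Phi_i$ be the set of cumulative distributions between them. The lower expectation under strong independence is
\begin{equation}\label{eq:problem}
\lE(h)=\inf_{F_1\in\Phi_1,\dots,F_d\in\Phi_d}\int h(x_1,\dots,x_d)\dd F_1(x_1)\cdots\mathrm{d}F_d(x_d).
\end{equation}
The upper expectation is $-\lE(-h)$ and needs no separate treatment.

Put $r=\lceil s\rceil-1$ and $s_1=\min(s,1)$. Let $\|h\|_s$ be the largest of the sup norms of the partial derivatives of $h$ of orders $0,\dots,r$ and of the $(s-r)$-H\"older constants of those of order $r$, distances being measured in the maximum norm. We write $\cH^s=\{h:\|h\|_s\le1\}$. Thus $\cH^1$ consists of the $1$-Lipschitz functions bounded by $1$.

The letters $c,C$ denote positive constants that may change from line to line. They may depend on $s$, $d$, the p-boxes and parameters declared fixed, but not on $\eps$ or $h$.

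\begin{definition}
A p-box is \emph{properly imprecise} if there is a non-degenerate interval on which $\udf$ is bi-Lipschitz and $\udf>\ldf$. It is \emph{wide} if it contains a finitely supported distribution.
\end{definition}

Distinct, continuous and piecewise $C^1$ bounds always give a properly imprecise p-box. Indeed, take $x$ with $\udf(x)>\ldf(x)$. On the interval $\{y\le x:\udf(y)>\ldf(x)\}$, the function $\udf$ exceeds $\ldf$ and is not constant. It is therefore bi-Lipschitz on a subinterval.

\subsection{Linear programming view}

Let $\cX\subset[0,1]$ be a finite grid containing $0$ and $1$. As in~\cite{UD}, let $\cP_i$ be the polytope of probabilities $\mu$ on $\cX$ such that
\[
\ldf_i(x)\le\mu([0,x])\le\udf_i(x),\qquad x\in\cX .
\]
Let $\lE^{\cX}(h)$ be the minimum of $\int h\dd\mu_1\cdots\mathrm{d}\mu_d$ over $\mu_i\in\cP_i$.

\begin{lemma}\label{lem:grid}
If $\cX$ has mesh at most $t$, then $|\lE(h)-\lE^{\cX}(h)|\le d\,t^{s_1}$ for all $h\in\cH^s$.
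\end{lemma}

\begin{proof}
Rounding up to the grid changes $h$ by at most $d\,t^{s_1}$ and maps $\Phi_i$ into $\cP_i$. This map is onto: for $\mu\in\cP_i$, the function $\max(\ldf_i(x),\mu([0,x]))$ belongs to $\Phi_i$ and equals $\mu([0,x])$ on $\cX$.
\end{proof}

If at most one p-box has distinct bounds, $\lE^{\cX}(h)$ is the value of a linear program with $O(|\cX|)$ constraints. Otherwise the objective is multilinear. We ask how large a linear program must then be, allowing any discretization and any auxiliary variables.

\begin{definition}\label{def:form}
An \emph{$\eps$-formulation} consists of a non-empty convex set $K$ in a Euclidean space and of affine functions $\ell_h$ on this space, depending affinely on $h$, such that
\[
\Bigl|\inf_{z\in K}\ell_h(z)-\lE(h)\Bigr|\le\eps\qquad\text{for all }h\in\cH^s .
\]
It is \emph{linear of size $q$} if $K$ is defined by linear equations and $q$ linear inequalities. It is \emph{semidefinite of size $q$} if $K$ is defined by linear equations and a linear matrix inequality of order $q$. The least possible sizes are denoted $\mathrm{LP}_s(\eps)$ and $\mathrm{SDP}_s(\eps)$.
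\end{definition}

The set $K$ may depend on the p-boxes in any way. The approximation may be inner, outer or neither. Diagonal matrices show that $\mathrm{SDP}_s(\eps)\le\mathrm{LP}_s(\eps)$.

\subsection{Random set view}

For $\gamma\in(0,1)$, let $a_{*\gamma}$ and $a^*_\gamma$ be the first grid points at which $\udf_i$ and $\ldf_i$, respectively, are at least $\gamma$. Put $A^i_\gamma=[a_{*\gamma},a^*_\gamma]\cap\cX$. The quantile function of any $\mu\in\cP_i$ selects a point of each $A^i_\gamma$. Conversely, if $\gamma$ is uniform, the law of any measurable selection belongs to $\cP_i$. This gives the univariate formula of~\cite{UD},
\begin{equation}\label{eq:rs}
\min_{\mu\in\cP_i}\int u\dd\mu=\int_0^1\min_{x\in A^i_\gamma}u(x)\dd\gamma .
\end{equation}
Random set independence integrates the minimum of $h$ over $A^1_{\gamma_1}\times\dots\times A^d_{\gamma_d}$. Each p-box has at most $2|\cX|$ different sets $A^i_\gamma$, so this takes polynomial time. However, it lets the selected $x_i$ depend on all the levels $\gamma_1,\dots,\gamma_d$. In~\eqref{eq:problem}, $x_i$ may depend on $\gamma_i$ only.

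\subsection{Main results}

Define
\[
\omega_s(\eps)=\begin{cases}\eps^{-2/(2s+1)}, & s\ge1/2,\\[2pt] \eps^{-1}\log(1/\eps), & 0<s<1/2.\end{cases}
\]

\begin{theorem}\label{thm:size}
Suppose that at least two of the p-boxes are properly imprecise. If $s<1/2$, suppose also that all of them are wide. Then, for all sufficiently small $\eps$,
\[
\exp\bigl(c\,\omega_s(\eps)\bigr)\le\mathrm{SDP}_s(\eps)\le\mathrm{LP}_s(\eps)\le\exp\bigl(C\,\omega_s(\eps)\bigr).
\]
\end{theorem}

Theorem~\ref{thm:size} involves no complexity assumption. For general algorithms we use two standard ones, both in their randomized form. The Exponential Time Hypothesis (ETH)~\cite{IPZ} says that, for some $c>0$, no randomized algorithm decides in time $O(2^{cm})$ whether a 3-CNF formula with $m$ clauses is satisfiable. Gap-ETH~\cite{Dinur16,MR} says that, for some $c,\delta>0$, this remains so when every assignment of an unsatisfiable input is promised to violate at least $\delta m$ clauses.

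An algorithm receives $\eps$ and may request values of $h$ at rational points to any number of bits. A p-box is \emph{polynomial-time computable} if such values of its bounds can be computed in polynomial time.

\begin{theorem}\label{thm:time}
Make the assumptions of Theorem~\ref{thm:size}, and let the p-boxes be polynomial-time computable.
\begin{enumerate}
\item A deterministic algorithm finds, for every $h\in\cH^s$ and small $\eps$, an interval of length $\eps$ containing $\lE(h)$, in time $\exp(C\omega_s(\eps))$.
\item Under Gap-ETH there is $c>0$ such that no randomized algorithm estimates $\lE(h)$ within $\eps$, with probability $2/3$ and in time $\exp(c\,\omega_s(\eps))$, for all $h\in\cH^s$ and all small $\eps$.
\item Under ETH the same holds for time $\exp(\omega_s(\eps)/\log^C(1/\eps))$, for some $C$.
\end{enumerate}
\end{theorem}

Proper imprecision is used only for the lower bounds, and width only for the upper bounds when $s<1/2$.

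\begin{example}
For $0<t<1$, the distributions on $[0,1]$ within Kolmogorov distance $t$ of the uniform one form a p-box that is wide and properly imprecise. For two or more such inputs, the logarithm of the optimal size has order $\eps^{-2/3}$ for $s=1$, order $\eps^{-2/5}$ for $s=2$, and order $\eps^{-1}\log(1/\eps)$ for every $s<1/2$.
\end{example}

\section{The simple case of wide p-boxes}\label{sec:wide}

For a wide p-box, formula~\eqref{eq:rs} shows that nearly extremizing distributions need few atoms.

\begin{proposition}\label{prop:wide}
Let $s>0$, let all the p-boxes be wide and let $\eps$ be small. There is a list of at most $\exp(C\eps^{-1}\log(1/\eps))$ product probabilities such that, for every $h\in\cH^s$, the least expectation of $h$ over the list is within $\eps$ of $\lE(h)$. Consequently $\mathrm{LP}_s(\eps)\le\exp(C\eps^{-1}\log(1/\eps))$.
\end{proposition}

\begin{proof}[\textbf{Proof using random sets}]
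Take a grid with $O(\eps^{-1/s_1})$ points and mesh at most $\eps^{1/s_1}$. Each $\cP_i$ contains a probability with at most $\kappa$ atoms, where $\kappa$ does not depend on the grid. Call these atoms anchors. Every $A^i_\gamma$ contains an anchor.

Put $k=2\kappa\lceil2/\eps+3\rceil$. A sequence of $k$ grid points that meets every $A^i_\gamma$ defines a selection: send $\gamma$ to the first term of the sequence lying in $A^i_\gamma$. Let $\mathcal N_i\subset\cP_i$ be the set of laws of these selections. Then $|\mathcal N_i|\le|\cX|^k$.

Let $u:\cX\to[-1,1]$, and let $\tilde u$ be $u$ rounded to a nearest multiple of $\eps$. For each anchor and each value of $\tilde u$, keep the nearest point with that value on each side of the anchor, when it exists. Here the anchor belongs to both sides. At most $k$ points are kept. Since $A^i_\gamma$ is an interval containing an anchor, $\tilde u$ attains its minimum over $A^i_\gamma$ at a kept point.

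List the kept points by increasing $\tilde u$, repeating the last one if needed. By~\eqref{eq:rs}, the resulting member of $\mathcal N_i$ minimizes $\int\tilde u\dd\mu$ over $\cP_i$. It therefore minimizes $\int u\dd\mu$ within $\eps$.

Now start from a minimizer for $\lE^{\cX}(h)$ and replace its factors one at a time in this way, with $u$ the integral of $h$ against the other factors. The total loss is at most $d\eps$. Lemma~\ref{lem:grid} and a rescaling of $\eps$ give the first claim. The linear program minimizes over mixtures of the listed products.
\end{proof}

\section{Smooth functions and arbitrary p-boxes}\label{sec:upper}

In this section the p-boxes are arbitrary, and all constants depend on $s$ and $d$ only.

\subsection{Unconditional expectations}

The \emph{cells of level $j$} are the intervals $[k2^{-j},(k+1)2^{-j})$ of $[0,1]$, the last one being closed. Their products are the \emph{cubes of level $j$}. Let $\cI_j$ be the set of pairs $(Q,k)$, with $Q$ a cell of level $j$ and $0\le k\le r$. It has $N_j=(r+1)2^j$ elements. For $x\in[0,1]$, define a probability vector $\varphi_j(x)$ on $\cI_j$ by the Bernstein polynomials
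\[
\varphi_j(x)_{(Q,k)}=I_Q(x)\binom rk t^k(1-t)^{r-k},\qquad t=2^j(x-\inf Q),
\]
where $I_Q$ is the indicator of $Q$. We regard $\varphi_j(x)$ as the law of a noisy observation of $x$ at level $j$.

\begin{lemma}\label{lem:levels}
For $h\in\cH^s$ there are arrays $D_j:\cI_j^d\to\R$ with $\|D_j\|_\infty\le C2^{-js}$ such that, for each $L$, the function
\[
h_L(x)=\sum_{j=0}^L\ \sum_{a\in\cI_j^d}D_j(a)\prod_{i=1}^d\varphi_j(x_i)_{a_i}
\]
satisfies $\|h-h_L\|_\infty\le C2^{-Ls}$.
\end{lemma}

\begin{proof}
On each cube of level $j$, let $h_j$ be the Taylor polynomial of $h$ of degree $r$ at the centre. Then $\|h-h_j\|_\infty\le C2^{-js}$. Put $h_{-1}=0$. On each cube of level $j$, the difference $h_j-h_{j-1}$ is a polynomial of degree at most $r$ bounded by $C2^{-js}$. Expand it in the product Bernstein basis of that cube. After rescaling to the unit cube, equivalence of norms in finite dimension bounds the coefficients.
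\end{proof}

Take $n=2^J$ with $J\ge1$, and set
\begin{equation}\label{eq:param}
L=\Bigl\lceil\frac{(s+1/2)J}{s_1}\Bigr\rceil,\qquad m_j=\bigl\lceil n\,2^{2s(J-j)}(1+|j-J|)^4\bigr\rceil\quad(0\le j\le L).
\end{equation}
Let $\cX$ be the uniform grid of mesh $2^{-L}$. Note that $2^{-Ls}\le2^{-Ls_1}\le n^{-s-1/2}$.

The unknown of our program is the joint law of a random element $(W,S,S',X)$ with the following components.
\begin{itemize}
\item $X=(X_1,\dots,X_d)$ takes values in $\cX^d$. We write $X_{-i}$ for $X$ without $X_i$.
\item $W=(W_1,\dots,W_d)$, where $W_i$ gives each cell of level $J$ a weight in $\{0,1/n,2/n,\dots\}$, with total weight at most $2$.
\item $S=(S_{ij})$ and $S'=(S'_{ij})$, for $1\le i\le d$ and $0\le j\le L$. Each $S_{ij}$ and $S'_{ij}$ is a vector of non-negative integers indexed by $\cI_j$, with sum $m_j$.
\end{itemize}
Here $W_i$ stands for a rough upper bound on the $i$th distribution, and $S_{ij},S'_{ij}$ for the counts of two samples of observations at level $j$.

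\medskip
\noindent\textbf{Multilevel program.} Minimize $\E\,h(X)$ subject to the following conditions, for all $i$ and $j$.
\begin{itemize}
\item[(a)] Given $(W,S,S',X_{-i})$, the law of $X_i$ belongs to $\cP_i$ and gives mass at most $W_i(Q)$ to each cell $Q$ of level $J$.
\item[(b)] $\E\bigl[\varphi_j(X_i)-S'_{ij}/m_j\bigm|W,S,X_{-i}\bigr]=0$.
\item[(c)] Given $W$ and $S_{ij}+S'_{ij}$, the vector $S_{ij}$ is distributed as the counts of $m_j$ draws without replacement from an urn of composition $S_{ij}+S'_{ij}$.
\end{itemize}
\medskip

After multiplication by the probability of the conditioning value, each condition is linear in the unknown law. None of them involves $h$. Let $\Lambda_n(h)$ be the optimal value.

\begin{lemma}\label{lem:count}
The multilevel program has at most $e^{Cn}$ variables and constraints.
\end{lemma}

\begin{proof}
The grid has polynomial size in $n$, and $W_i$ has at most $\binom{3n}{n}\le8^n$ values. The logarithm of the number of values of $S_{ij}$ is at most
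\[
\log\binom{m_j+N_j}{N_j}\le\min\Bigl\{N_j\log\frac{e(m_j+N_j)}{N_j},\ m_j\log\frac{e(m_j+N_j)}{m_j}\Bigr\}.
\]
For $j=J-t$ with $t\ge0$, the first expression is at most $Cn2^{-t}(1+t)$. For $j=J+t$, we have $N_j/m_j\le(r+1)2^{(2s+1)t}$. So the second expression is at most
\[
Cm_j(1+t)\le Cn2^{-2st}(1+t)^5+C(1+t).
\]
The sum over $j$ is at most $C(n+L^2)\le Cn$. This bounds the number of variables. The number of constraints exceeds it by at most a polynomial factor in $n$.
\end{proof}

\begin{proposition}\label{prop:lp}
For all $h\in\cH^s$,
\begin{equation}\label{eq:sandwich}
\Lambda_n(h)\le\lE^{\cX}(h)\le\Lambda_n(h)+Cn^{-s-1/2}.
\end{equation}
Hence $\mathrm{LP}_s(\eps)\le\exp(C\eps^{-2/(2s+1)})$ for all p-boxes, all $s>0$ and $0<\eps<1$.
\end{proposition}

\begin{proof}[\textbf{Proof using linear programming}]
\textbf{Step (1): products are feasible.} Given $\mu_i\in\cP_i$, put $W_i(Q)=\lceil n\mu_i(Q)\rceil/n$. Let $X_i$ have law $\mu_i$, let $S_{ij}$ and $S'_{ij}$ be multinomial with $m_j$ trials and probability vector $\int\varphi_j\dd\mu_i$, and let all these variables be independent. Then (a)--(c) hold. This gives the first inequality.

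\textbf{Step (2): a feasible law gives products.} Take any feasible law. Put $T=(W,S)$, and let $\nu_i^T$ be the law of $X_i$ given $T$. By (a) and convexity, $\nu_i^T\in\cP_i$ and $\nu_i^T(Q)\le W_i(Q)$ for cells of level $J$.

Given $T$, draw $d$ copies $(S'^{(i)},X^{(i)})$ of $(S',X)$ from its conditional law, independently of each other and of $(S',X)$. Put $\tilde X_i=X^{(i)}_i$. Given $T$, the vector $\tilde X$ has law $\nu_1^T\otimes\dots\otimes\nu_d^T$. Hence $\E\,h(\tilde X)\ge\lE^{\cX}(h)$. By Lemma~\ref{lem:levels}, it is enough to prove
\begin{equation}\label{eq:hybrid}
|\E\,h_L(X)-\E\,h_L(\tilde X)|\le Cn^{-s-1/2}.
\end{equation}

We replace the coordinates one at a time. Fix $i$ and put
\[
Y=(\tilde X_1,\dots,\tilde X_{i-1},X_{i+1},\dots,X_d).
\]
Writing the $i$th argument first, we have $h_L(x,y)=\sum_j\langle\varphi_j(x),v_j(y)\rangle$, where
\[
v_j(y)=\sum_{a\in\cI_j^{d-1}}D_j(\cdot,a)\prod_{k\ne i}\varphi_j(y_k)_{a_k}.
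\]
Define the random function
\[
Z(y)=\sum_{j=0}^L\langle\xi_j,v_j(y)\rangle,\qquad\xi_j=\frac{S'_{ij}-S_{ij}}{m_j},
\]
and define $\tilde Z$ in the same way with $S'^{(i)}$ in place of $S'$. Condition (b) and conditional independence give
\[
\E\bigl[\varphi_j(X_i)-S'_{ij}/m_j\bigm|T,Y\bigr]=0,\qquad
\E\bigl[\varphi_j(\tilde X_i)-S'^{(i)}_{ij}/m_j\bigm|T,Y\bigr]=0 .
\]
The terms in $S_{ij}$ cancel in $Z-\tilde Z$, and so
\begin{equation}\label{eq:diff}
\E\,h_L(X_i,Y)-\E\,h_L(\tilde X_i,Y)=\E\,Z(Y)-\E\,\tilde Z(Y).
\end{equation}

\textbf{Step (3): the error on one cube.} For a fixed vector $D$, the number $\langle\xi_j,D\rangle$ is twice the difference between the mean of $D$ over the urn in (c) and its mean over the draws. Hoeffding's bound for sampling without replacement~\cite{Hoeffding} gives
\[
\E\bigl[e^{\lambda\langle\xi_j,D\rangle}\bigm|W\bigr]\le\exp\bigl(2\lambda^2\|D\|_\infty^2/m_j\bigr),\qquad\lambda\in\R .
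\]
Consequently, for $k$ fixed vectors $D$ bounded by $C2^{-js}$, the conditional mean of the largest $|\langle\xi_j,D\rangle|$ is at most $C2^{-js}\sqrt{\log(2k)/m_j}$.

Let $Q\subset[0,1]^{d-1}$ be a cube of level $J$. For $y\in Q$, the vector $v_j(y)$ is a convex combination of vectors $D_j(\cdot,a)$. At most $((r+1)2^{|j-J|})^{d-1}$ indices $a$ occur as $y$ ranges over $Q$. By~\eqref{eq:param},
\begin{align}
\E\Bigl[\sup_Q|Z|\Bigm|W\Bigr]&\le C\sum_{j=0}^L2^{-js}\sqrt{\frac{1+|j-J|}{m_j}}\nonumber\\
&\le Cn^{-s-1/2}\sum_{j=0}^L(1+|j-J|)^{-3/2}\le Cn^{-s-1/2}.\label{eq:cube}
\end{align}

\textbf{Step (4): averaging over cubes.} The point $Y$ may depend on $Z$, and the weights $W$ control this dependence. For a cube $Q=\prod_{k\ne i}Q_k$ of level $J$, put $W(Q)=\prod_{k\ne i}W_k(Q_k)$. Then $\sum_QW(Q)\le2^{d-1}$. Apply (a) successively to $X_{i+1},\dots,X_d$, and use the conditional independence of the copies. This gives
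\[
\PP(Y\in Q\mid W,S,S')\le W(Q).
\]
Since $Z$ is determined by $(S,S')$, inequality~\eqref{eq:cube} yields
\[
\E|Z(Y)|\le\E\sum_QW(Q)\sup_Q|Z|\le C2^{d-1}n^{-s-1/2}.
\]
The same bound holds for $\E|\tilde Z(Y)|$. Indeed, $(T,S'^{(i)})$ has the law of $(T,S')$, and $\PP(Y\in Q\mid T,S'^{(i)})=\PP(Y\in Q\mid T)\le W(Q)$.

Summing~\eqref{eq:diff} over $i$ proves~\eqref{eq:hybrid}, and hence~\eqref{eq:sandwich}. The last claim follows from Lemmas~\ref{lem:grid} and~\ref{lem:count}, with $n$ of order $\eps^{-2/(2s+1)}$.
\end{proof}

The program also provides nearly extremizing distributions. From an optimal solution, compute the products $\nu_1^T\otimes\dots\otimes\nu_d^T$ for all values of $T$ of positive probability. By Step~(2), the best of them is within $Cn^{-s-1/2}$ of $\Lambda_n(h)$. The proof of Lemma~\ref{lem:grid} turns its factors into members of the continuous p-boxes.

\subsection{Conditional expectations}

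Let $B=B_1\times\dots\times B_d$, where $B_i=(b_i,b_i']\subset[0,1]$ and $\ldf_i(b'_i)>\udf_i(b_i)$. Let $\lE(h|B)$ be the infimum of the conditional expectations of $h$ given $B$ over the products in~\eqref{eq:problem}.

\begin{proposition}
There is a linear program of size $\exp(C\eps^{-2/(2s+1)})$, in the sense of Definition~\ref{def:form}, that gives $\lE(h|B)$ within $\eps$ for all $h\in\cH^s$. The constant $C$ does not depend on $B$.
\end{proposition}

\begin{proof}
Add the endpoints of the $B_i$ to the grid, so that rounding up preserves membership in $B_i$. A product conditioned on $B$ is the product of its conditioned factors. Lemma~\ref{lem:grid} therefore holds with $\cP_i$ replaced by $\cP_i'=\{\mu(\cdot|B_i):\mu\in\cP_i\}$. The cone generated by $\cP'_i$ consists of the restrictions to $B_i$ of the vectors in the cone generated by $\cP_i$. So $\cP_i'$ is convex, and (a) can still be written with $O(|\cX|)$ variables and inequalities for each conditioning value. The proof of~\eqref{eq:sandwich} used only the convexity of the sets $\cP_i$.
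\end{proof}

\section{Functions with many local minima: lower bounds}\label{sec:lower}

We first store sign vectors in a p-box. We then write the stable set problem as a bilinear problem with small coefficients. Finally we combine the two constructions.

\subsection{Storing a sign vector in a p-box}

Consider a properly imprecise p-box. By right continuity of $\ldf$, there is a closed interval $I\subset(0,1)$ with distinct rational endpoints on which $\udf$ is bi-Lipschitz, and such that
\begin{equation}\label{eq:free}
\ldf(\max I)\le\udf(\min I).
\end{equation}
Let $n,b\ge1$ be integers and let $0<\eta\le1/4$. Cut $I$ into $2n$ equal \emph{segments} $(t_{a-1},t_a]$, for $-n<a\le n$. The first fraction $\eta$ of a segment is its \emph{head}, and the last fraction $\eta$ is its \emph{tail}. Let $p_a$ be a rational number within a factor $1\pm\eta$ of $\udf(t_a)-\udf(t_{a-1})$. Then $c/n\le p_a\le C/n$.

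Let $U$ be a non-decreasing function that vanishes to the left of $I$, rises by $1$ on each head, and is constant elsewhere. For $1\le a\le n$, cut the tail of segment $a$ into $2^b$ equal parts, indexed by $\sigma\in\{-1,1\}^b$. Let $\chi_{a,\sigma}$ be a bump with values in $[0,1]$, supported inside part $\sigma$ and equal to $1$ at its midpoint. All rises and bumps are rescaled copies of two fixed piecewise polynomial $C^{r+1}$ functions with rational data. Define $\psi:[0,1]\to(\R^b)^n$ by
\[
\psi(x)_a=\frac1{p_a}\sum_{\sigma}\chi_{a,\sigma}(x)\,\sigma,\qquad1\le a\le n .
\]
For $F$ in the p-box, put
\[
\rho(F)=\int U\dd F-\int U\dd\udf,\qquad\psi(F)=\int\psi\dd F .
\]
Mass may move at no cost from the middle of a segment to a chosen bump, which records $b$ signs. The function $U$ charges for longer moves.

\begin{lemma}\label{lem:store}
There is $C$, depending only on the p-box and $I$, such that:
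\begin{enumerate}
\item for every $v\in\{-1,1\}^{nb}$, some $F$ in the p-box has $\rho(F)=0$ and $\|\psi(F)-v\|_2\le C\eta\sqrt{nb}$;
\item every $F$ in the p-box has $\rho(F)\ge0$, and the Euclidean distance from $\psi(F)$ to $[-1,1]^{nb}$ is at most $C\bigl(\eta+\sqrt{\rho(F)}\bigr)\sqrt{nb}$.
\end{enumerate}
\end{lemma}

\begin{proof}[\textbf{Proof using random sets}]
Let $\gamma$ be uniform on $(0,1)$. Let $X_0=\udf^{-1}(\gamma)$, the left endpoint of the random interval of the p-box, where $F^{-1}(\gamma)=\inf\{x:F(x)\ge\gamma\}$.

(1) Write $v=(v_1,\dots,v_n)$ with $v_a\in\{-1,1\}^b$. If $X_0$ lies in a segment $a\ge1$, outside its head and tail, let $X$ be the midpoint of part $v_a$ of that tail. Otherwise let $X=X_0$. Let $F$ be the distribution of $X$.

Since $X\ge X_0$, we have $F\le\udf$. Outside $I$ we have $F=\udf$, and on $I$ we have $F\ge\udf(\min I)\ge\ldf$ by~\eqref{eq:free}. So $F$ is in the p-box. Also $U(X)=U(X_0)$. Heads and tails carry a fraction at most $C\eta$ of the $\udf$-mass of each segment. Hence every coordinate of $\psi(F)-v$ is at most $C\eta$ in absolute value.

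(2) Put $X=F^{-1}(\gamma)\ge X_0$. Then $\rho(F)=\E[U(X)-U(X_0)]\ge0$. For $1\le a\le n$, let $E_a$ be the event that $X$ lies in the tail of segment $a$ and $X_0\le t_{a-1}$. Put $e_a=\PP(E_a)$. Each coordinate of $\psi(F)_a$ has absolute value at most
\begin{equation}\label{eq:coord}
\frac{\udf(t_a)-\udf(t_{a-1})+e_a}{p_a}\le1+2\eta+Cne_a .
\end{equation}
We claim that, for a constant $C_*$ and all $\theta>0$,
\begin{equation}\label{eq:cheap}
\PP\bigl(X_0\le t_{a-1},\ U(t_a)-U(X_0)\le\theta\bigr)\le C_*\theta/n .
\end{equation}
For $\theta<1$ the event is empty. For $1\le\theta<n$, it forces $X_0$ into the $\lfloor\theta\rfloor$ segments preceding segment $a$, all of which lie in $I$. For $\theta\ge n$ it suffices that $C_*\ge1$.

If $e_a>0$, take $\theta=ne_a/(2C_*)$ in~\eqref{eq:cheap}. On $E_a$ we have $U(X)=U(t_a)$. So $U(X)-U(X_0)>\theta$ on a part of $E_a$ of probability at least $e_a/2$. The events $E_a$ are disjoint, and therefore
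\[
\rho(F)\ge\frac{n}{4C_*}\sum_{a=1}^ne_a^2 .
\]
By~\eqref{eq:coord}, the squared distance to the cube is at most
\[
b\sum_{a=1}^n(2\eta+Cne_a)^2\le Cnb\bigl(\eta^2+\rho(F)\bigr).\qedhere
\]
\end{proof}

A first consequence is that, for $s\ge1$, searching a fixed list of distributions cannot match the multilevel program, since $1/s>2/(2s+1)$.

\begin{proposition}\label{prop:list}
Let $s\ge1$, let the first p-box be properly imprecise and let $\eps$ be small. Suppose that a list of products of members of the p-boxes contains, for each $h\in\cH^s$, one with expectation at most $\lE(h)+\eps$. Then the list has at least $\exp(c\eps^{-1/s})$ members.
\end{proposition}

\begin{proof}
Use Lemma~\ref{lem:store} with $b=1$ and a fixed $\eta$ such that $C\eta\le1/10$. For $v\in\{-1,1\}^n$, consider the function of $x_1$
\[
g_v=(C/\eta)U-\langle v,\psi\rangle/n .
\]
Its sup norm is $O(n)$ and its $j$th derivative is $O(n^j)$ for $1\le j\le r+1$. Hence $\|g_v\|_s\le C'n^s$.

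Put $g_*=(C/\eta)\int U\dd\udf_1$. Part (1) of the lemma gives $\lE(g_v)\le g_*-9/10$. Let $F\in\Phi_1$, and let $x$ be the point of the cube nearest to $\psi(F)$. Part (2) and $\sqrt\rho\le\eta+\rho/\eta$ give
\[
\int g_v\dd F\ge g_*-\langle v,x\rangle/n-1/5 .
\]
So $F$ can be within $1/5$ of optimal for $g_v$ only if $\langle v,x\rangle\ge n/2$. By Hoeffding's inequality, this holds for a fraction at most $e^{-n/8}$ of the vectors $v$. Take the largest $n$ with $C'n^s\eps\le1/5$.
\end{proof}

\subsection{A bilinear problem with small coefficients}

We write $\|M\|$ for the operator norm of a matrix, and $\mathcal B_k$ for the Euclidean ball of radius $\sqrt k$ in $\R^k$. The next lemma is a version, with bounded entries, of the almost Euclidean sections of $\ell_1$ in~\cite{FLM}.

\begin{lemma}\label{lem:ball}
Fix $0<\eta<1$. There is an integer $C$ such that, for every $k$, some $k\times N$ matrix $R$ with $N\le Ck$ satisfies
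\[
\max|R_{al}|\le C/\sqrt k,\qquad\|R\|\le C,\qquad(1-\eta)\mathcal B_k\subset R[-1,1]^N\subset\mathcal B_k .
\]
A rational such matrix can be found in randomized polynomial time with probability at least $9/10$.
\end{lemma}

\begin{proof}
Put $\eta'=\eta/10$ and $\beta=\sqrt{2/\pi}$. Fix a symmetric random variable $\zeta$, with finitely many rational values and dyadic probabilities, that is within $\eta'$ in $L^2$ of a standard Gaussian variable. Let $\Xi$ be a $k\times N$ matrix of independent copies of $\zeta$, with columns $\Xi_l$ and $N\ge k$.

Coupling the entries with independent Gaussians gives $\bigl|\E|\langle\Xi_l,\theta\rangle|-\beta\bigr|\le\eta'$ for every unit vector $\theta$. Symmetrization and the contraction principle~\cite{LT} give
\[
\E\sup_{\|\theta\|_2=1}\Bigl|\frac1N\sum_{l}|\langle\Xi_l,\theta\rangle|-\E|\langle\Xi_1,\theta\rangle|\Bigr|\le\frac4N\,\E\Bigl\|\sum_l\Xi_l\Bigr\|_2\le4\|\zeta\|_\infty\sqrt{k/N}.
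\]
Also $\E\|\Xi\|\le C\sqrt N$, since the entries are independent, centred and bounded~\cite[Section~4.4]{Vershynin}. Let $N$ be a large fixed multiple of $k$. By Markov's inequality, with probability at least $9/10$ we have $\|\Xi\|\le C\sqrt N$ and
\[
\beta-2\eta'\le\|\Xi^{\top}\theta\|_1/N\le\beta+2\eta'\qquad\text{for all unit vectors }\theta .
\]
Now $\|\Xi^\top\theta\|_1$ is the support function of $\Xi[-1,1]^N$, and the ratio of the two bounds is at least $1-0.6\eta$. Take $R=t\,\Xi$, with $t$ a rational number just below $\sqrt k/(N(\beta+2\eta'))$.
\end{proof}

For a graph on $k$ vertices and weights $w\in[0,1]^k$, let $\stab(w)$ be the largest weight of a stable set, that is, of a set of pairwise non-adjacent vertices.

\begin{lemma}\label{lem:bilinear}
Fix $\Delta\ge1$ and $0<\delta<1$. For every graph on $k$ vertices of maximum degree at most $\Delta$, there are an $N\times N$ matrix $M$, with $k\le N\le Ck$, and affine maps $w\mapsto u(w)\in\R^N$ and $w\mapsto\alpha_0(w)\in\R$, with the following properties for all $w\in[0,1]^k$. First,
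\begin{equation}\label{eq:flat}
\max|M_{ll'}|\le C/\sqrt N,\qquad\|M\|\le C,\qquad\|u(w)\|_2\le C\sqrt N .
\end{equation}
Second, the maximum $V(w)$ of
\[
G_w(x,y)=\langle y,Mx\rangle+\langle u(w),x\rangle
\]
over $x,y\in[-1,1]^N$ satisfies $|\alpha_0(w)+V(w)-\stab(w)|\le\delta k$.
\end{lemma}

\begin{proof}
For $z\in\R^k$ put
\[
\Psi(z)=\sum_aw_a\frac{1+z_a}{2}-\sum_{\text{edges }aa'}\frac{1+\min(z_a,z_{a'})}{2}.
\]
At a sign vector, $\Psi$ is the weight of the set $\{a:z_a=1\}$ minus the number of edges inside it. Deleting an endpoint of such an edge does not decrease this quantity. So the maximum of $\Psi$ over sign vectors is $\stab(w)$. Also, $\Psi$ is $\Delta$-Lipschitz for the $\ell_1$ norm. Put
\[
f(z)=\Psi(z)-\kappa\,(k-\|z\|_1),\qquad\kappa=\Delta^2/\delta .
\]

Let $z\in\mathcal B_k$, let $\sigma$ be a vector of its signs, and let $t=\|z-\sigma\|_2$. Then $t^2=\|z\|_2^2-2\|z\|_1+k\le2(k-\|z\|_1)$. Hence
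\[
f(z)\le\stab(w)+\Delta\sqrt k\,t-\kappa t^2/2\le\stab(w)+\delta k/2 .
\]
Conversely, put $\eta=\delta/(\Delta+\kappa)$. An optimal sign vector $\sigma$ satisfies $f((1-\eta)\sigma)\ge\stab(w)-\delta k$. With $R$ from Lemma~\ref{lem:ball}, the maximum of $f(Rx)$ over the cube is therefore within $\delta k$ of $\stab(w)$.

Since $2\min(z_a,z_{a'})=z_a+z_{a'}-|z_a-z_{a'}|$, we can write
\[
f(z)=\alpha_0(w)+\langle v(w),z\rangle+\|Dz\|_1 .
\]
Here $\alpha_0$ and $v$ are affine, $\|v(w)\|_\infty\le\Delta$, and the coordinates of $Dz$ are $\kappa z_a$ for the vertices and $(z_a-z_{a'})/4$ for the edges. The rows and columns of $D$ have bounded $\ell_1$ norms, so $\|D\|\le C$. Finally, $\|Dz\|_1$ is the maximum of $\langle y,Dz\rangle$ over $\|y\|_\infty\le1$. Take $M=DR$ and $u(w)=R^\top v(w)$, padded with zeros to a common dimension.
\end{proof}

The small entries of $M$ will make our function smooth. The bound on $\|M\|$ will control the errors allowed by Lemma~\ref{lem:store}. Put $\tau(k)=k^{-s-1/2}$ if $s\ge1/2$, and $\tau(k)=(\log k)/k$ if $s<1/2$.

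\begin{proposition}\label{prop:reduction}
Let the first two p-boxes be properly imprecise, and fix $\Delta\ge1$ and $0<\delta<1$. Consider a graph of maximum degree at most $\Delta$ on $k$ vertices, with $k$ sufficiently large. There are affine maps $w\mapsto h_w\in\cH^s$ and $w\mapsto\alpha(w)\in\R$ on $[0,1]^k$, and a number $0<\lambda\le Ck/\tau(k)$, such that
\[
|\alpha(w)-\lambda\,\lE(h_w)-\stab(w)|\le\delta k\qquad\text{for all }w\in[0,1]^k .
\]
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:bilinear} with $\delta/2$. If $s\ge1/2$, take $b=1$. If $s<1/2$, fix $\beta>0$ with $s(1+\beta)<1/2$ and take $b=\lceil\beta\log_2N\rceil$. Put $n=\lceil N/b\rceil$, so that $N\le nb\le2N$. For $i=1,2$, construct $U_i,\psi_i,\rho_i$ from the $i$th p-box, with $\eta$ to be chosen. Keep only the first $N$ coordinates of $\psi_i$.

\textbf{Step (1): the lower expectation.} Let $x^\circ,y^\circ$ be in the cube, and suppose that $\|x-x^\circ\|_2\le e_1\sqrt N$ and $\|y-y^\circ\|_2\le e_2\sqrt N$. By~\eqref{eq:flat},
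\[
|G_w(x,y)-G_w(x^\circ,y^\circ)|\le CN(e_1+e_2+e_1e_2).
\]
Combine this with Lemma~\ref{lem:store}(2) and with $\sqrt\rho\le\eta+\rho/\eta$. We obtain a constant $C_1$, independent of $\eta$, such that for all $F_1\in\Phi_1$ and $F_2\in\Phi_2$,
\begin{equation}\label{eq:sound}
\frac{G_w(\psi_1(F_1),\psi_2(F_2))}{N}\le\frac{V(w)}N+C_1\eta+\frac{C_1}\eta\bigl(\rho_1(F_1)+\rho_2(F_2)\bigr).
\end{equation}
The maximum $V(w)$ is attained at sign vectors. By Lemma~\ref{lem:store}(1), after enlarging $C_1$, some pair with $\rho_1(F_1)=\rho_2(F_2)=0$ makes the left side of~\eqref{eq:sound} at least $V(w)/N-C_1\eta$. Define
\[
g_w(x_1,\dots,x_d)=\frac{C_1}\eta\bigl(U_1(x_1)+U_2(x_2)\bigr)-\frac{G_w(\psi_1(x_1),\psi_2(x_2))}{N}
\]
and $g_*=(C_1/\eta)(\int U_1\dd\udf_1+\int U_2\dd\udf_2)$. Since $G_w$ is affine in each argument, the expectation of $g_w$ under a product is
\[
g_*+\frac{C_1}{\eta}\bigl(\rho_1(F_1)+\rho_2(F_2)\bigr)-\frac{G_w(\psi_1(F_1),\psi_2(F_2))}N .
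\]
It follows that
\begin{equation}\label{eq:value}
|\lE(g_w)-g_*+V(w)/N|\le C_1\eta .
\end{equation}
Since $N\le Ck$, we can fix $\eta$, independently of the graph, so that $C_1\eta N\le\delta k/2$.

\textbf{Step (2): smoothness.} Suppose that the derivatives of a function of each order $j\le r+1$ are bounded by $A\theta^j$, with $\theta\ge1$. Then its norm $\|\cdot\|_s$ is at most $CA\theta^s$, because $\min(1,\theta t)\le(\theta t)^{s-r}$.

At any point, at most $b$ coordinates of the $j$th derivative of $\psi_i$ are non-zero. Each is bounded by $Cn\theta^j$, where $\theta=n2^b$. By~\eqref{eq:flat}, the derivatives of order $j\le r+1$ of $G_w(\psi_1,\psi_2)/N$ are bounded by
\[
\frac CN\Bigl(\frac{b^2n^2}{\sqrt N}+\sqrt N\,n\sqrt b\Bigr)\theta^j\le C\sqrt N\,\theta^j .
\]
Moreover, $0\le U_i\le2n$ and $|U_i^{(j)}|\le Cn^j$ for $1\le j\le r+1$. This gives $\|U_i\|_s\le Cn^{\max(1,s)}$. Therefore
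\[
\|g_w\|_s\le C\bigl(n^{\max(1,s)}+\sqrt N\,(n2^b)^s\bigr).
\]
For $s\ge1/2$, this is at most $CN^{s+1/2}$. For $s<1/2$, the second term is $O(N^{1/2+s(1+\beta)})$, so the sum is at most $CN/\log N$. In both cases $\|g_w\|_s\le A_k$ for an integer $A_k\le C/\tau(k)$ independent of $w$.

Take $h_w=g_w/A_k$, $\lambda=NA_k$ and $\alpha(w)=\alpha_0(w)+Ng_*$. The claim follows from~\eqref{eq:value} and Lemma~\ref{lem:bilinear}.
\end{proof}

\subsection{Size of linear and semidefinite programs}

We use the following case of~\cite[Main Theorem~3(i)]{PP}.

\begin{quoted}[Pelleriti and Pokutta]
There are an integer $L_0$ and $c>0$ such that, for every sufficiently large multiple $m$ of $L_0$, there are $m$ linear forms over $\mathbb F_2$ with the following properties. Each form has three variables, and each variable occurs in $L_0$ forms. Let $K$ be defined by linear equations and a linear matrix inequality of order $q$. Suppose that each assignment $y$ has a point $z_y\in K$, and that each right-hand side $\mathbf b\in\mathbb F_2^m$ has an affine function $f_{\mathbf b}$, such that:
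\begin{itemize}
\item $f_{\mathbf b}(z_y)$ is the number of equations satisfied by $y$;
\item $f_{\mathbf b}\le0.9m$ on $K$ whenever no assignment satisfies more than $0.6m$ equations.
\end{itemize}
Then $q\ge e^{cm}$.
\end{quoted}

As in~\cite{PP}, we pass to the conflict graph of the system. Its $k=8m$ vertices are the pairs made of a form and an assignment of its three variables. Two vertices are adjacent if they disagree on a variable, so the degree is at most $24L_0$. Given $\mathbf b$, let $w$ be the indicator of the vertices that satisfy their equation. Each assignment defines a stable set, independent of $\mathbf b$, whose weight is the number of satisfied equations. Every stable set is contained in one of this kind.

Since $k/30\le0.3m$, we obtain the following statement for these graphs.
\begin{itemize}
\item[($*$)] Let $P\subset\R^k$ be a linear image of a set defined by linear equations and a linear matrix inequality of order $q$. Suppose that $P$ contains the indicators of all stable sets, and that $\langle w,v\rangle\le\stab(w)+k/30$ for all $v\in P$ and $w\in[0,1]^k$. Then $q\ge e^{ck}$.
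\end{itemize}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:size}}]
The upper bounds are Propositions~\ref{prop:wide} and~\ref{prop:lp}. For the lower bound, we may assume that the first two p-boxes are properly imprecise. Apply Proposition~\ref{prop:reduction} to the conflict graphs, with $\delta=1/150$. There is $c_0>0$ such that $\eps\le c_0\tau(k)$ implies $\lambda\eps\le\delta k$. Let $k$ be the largest multiple of $8L_0$ with $\eps\le c_0\tau(k)$. For small $\eps$ we have $k\ge c\,\omega_s(\eps)$.

Let $(K,\ell)$ be a semidefinite $\eps$-formulation of size $q$. The function $\alpha(w)-\lambda\ell_{h_w}(z)$ is affine in $w$ and in $z$ separately. Write it as $f_0(z)+\langle w,f(z)\rangle$, with $f_0$ and $f$ affine. Then
\begin{equation}\label{eq:support}
\Bigl|\sup_{z\in K}\bigl(f_0(z)+\langle w,f(z)\rangle\bigr)-\stab(w)\Bigr|\le2\delta k,\qquad w\in[0,1]^k .
\end{equation}
Let $P$ be the set of $v\in\R^k$ for which there are $z\in K$ and $t\in\R^k$ with
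\[
t\ge0,\qquad t\ge v-f(z),\qquad\sum_at_a\le f_0(z)+3\delta k .
\]
This description has size $q+2k+1$. For $v\in P$ and $w\in[0,1]^k$, inequality~\eqref{eq:support} gives
\[
\langle w,v\rangle\le\langle w,f(z)\rangle+\sum_at_a\le\stab(w)+5\delta k=\stab(w)+k/30 .
\]

Now let $v$ be the indicator of a stable set. By~\eqref{eq:support},
\[
\inf_{w\in[0,1]^k}\ \sup_{z\in K}\ \bigl(f_0(z)+\langle w,f(z)-v\rangle\bigr)\ge-2\delta k .
\]
The cube is compact and $K$ is convex, so Sion's minimax theorem~\cite{Sion} lets us exchange the two operations. Hence some $z\in K$ satisfies
\[
f_0(z)-\sum_a\max(v_a-f(z)_a,0)\ge-3\delta k .
\]
This shows that $v\in P$. By ($*$), $q+2k+1\ge e^{ck}$, which proves the theorem.
\end{proof}

\begin{example}
Take two strongly independent failure times, each described by the p-box of~\cite{UD}, with bounds $1-e^{-0.2x}$ and $1-e^{-0.5x}$ on $[0,\infty)$. Consider $1$-Lipschitz losses bounded by $1$. The construction above takes place in a bounded interval, and $U_i,\psi_i$ are constant on each side of it. The lower bound therefore applies unchanged.

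For the upper bound, replace each variable by its minimum with $t=5\log(8/\eps)$. This changes expectations by at most $\eps/2$. Rescaling to $[0,1]$ multiplies the Lipschitz constant by $t$. By Proposition~\ref{prop:lp}, the logarithm of the optimal size lies between $c\,\eps^{-2/3}$ and $C\eps^{-2/3}\log^{2/3}(1/\eps)$.
\end{example}

\subsection{Running time}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:time}}]
(1) Replace the bounds on the grid by wider monotone rational bounds, within $\eps/|\cX|$ of the true ones. A cumulative distribution between the new bounds can be clipped to the old ones, which moves its probability vector by $O(\eps)$ in $\ell_1$. So $\lE^{\cX}(h)$ changes by $O(\eps)$, and the anchors of Section~\ref{sec:wide} remain valid. Request the values of $h$ on $\cX^d$ within $\eps$.

For $s\ge1/2$, solve the multilevel program by a polynomial-time linear programming algorithm. Its coefficients have length polynomial in $1/\eps$. For $s<1/2$, run through the list of Proposition~\ref{prop:wide}. The total error is at most a known multiple of $\eps$, and we rescale $\eps$.

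(2) The reduction of Papadimitriou and Yannakakis~\cite{PY} bounds the number of occurrences of each variable in a 3-CNF formula. It keeps a constant gap and increases the size linearly. Form the graph with one vertex for each occurrence of a literal, joining literals of the same clause and opposite literals. Its degree is bounded, and its stability number is the maximum number of satisfiable clauses. So Gap-ETH gives constants $\Delta,\delta_1,c_1$ such that, on graphs with $k$ vertices and degree at most $\Delta$, no randomized algorithm estimates the stability number within $\delta_1k$ in time $O(2^{c_1k})$.

Apply Proposition~\ref{prop:reduction} with $w=(1,\dots,1)$ and a rational $\delta\le\delta_1/3$, choosing all its constants rational. The construction takes randomized polynomial time and succeeds with probability at least $9/10$, by Lemma~\ref{lem:ball}. The numbers $p_a$ are obtained from values of the bounds, and $h_w$ can be evaluated in polynomial time. Stieltjes sums give $g_*$, and hence $\alpha(w)$ within $\delta k$, in polynomial time.

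Take $\eps$ of order $\tau(k)$, small enough that $\lambda\eps\le\delta k$. An estimate of $\lE(h_w)$ within $\eps$ then gives the stability number within $3\delta k$. The success probability is raised by taking medians. Since $\omega_s(\eps)\le Ck$, a running time $\exp(c\,\omega_s(\eps))$ with $c$ small contradicts Gap-ETH.

(3) Dinur's PCP theorem~\cite{Dinur07} turns a formula with $m$ clauses, in polynomial time, into a constant-gap instance of size $m\log^{O(1)}m$. The reduction above then has $k=m\log^{O(1)}m$, and $\log(1/\eps)$ has order $\log m$. For $C$ large, a running time $\exp(\omega_s(\eps)/\log^C(1/\eps))$ is $2^{o(m)}$, which contradicts ETH.
\end{proof}

\section{Conclusions}

With one imprecise input, or with random set independence, lower expectations of H\"older functions have a cost polynomial in $1/\eps$. With two properly imprecise and strongly independent inputs, and $s\ge1/2$, the optimal program has size $\exp(\Theta(\eps^{-2/(2s+1)}))$. Further inputs change only the constant in the exponent.

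On the question of discretization raised in~\cite{UD}, Theorem~\ref{thm:size} shows that no choice of points, levels or auxiliary variables made in advance of $h$ improves this order. Theorem~\ref{thm:time} extends the conclusion to adaptive choices under Gap-ETH. Proposition~\ref{prop:list} shows that, for $s\ge1$, a fixed list of extreme distributions does not even reach it.

These are asymptotic statements about the worst function in $\cH^s$. Particular functions, such as monotone ones, are much easier, and we have not tried to make the constants practical. Three questions remain open.
\begin{itemize}
\item For $s<1/2$ and p-boxes that are not wide, our bounds on the logarithm of the size are $\eps^{-1}\log(1/\eps)$ and $\eps^{-2/(2s+1)}$. The true order may depend on how fast the two cumulative distributions approach each other.
\item The best dependence of the constants on the number of inputs is not determined here.
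\item The same cost can be sought when the inputs are linked by a given copula other than the product.
\end{itemize}

\end{document}
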